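# Information inequalities for maximum-entropy remote sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of the maximum-entropy remote-sampling problem is the information $G(S)$ that a set $S$ of scalar observations carries about a set of targets, all variables being jointly Gaussian. This function is nondecreasing, but in general it is neither submodular nor supermodular. We ask whether any linear inequality beyond monotonicity holds for every covariance matrix. With at most three observable variables there is none. With four, we prove that
$$G(12)+G(23)+G(34)\le G(13)+G(14)+G(24)+\sqrt5\,G(1234),$$
and that $\sqrt5$ is best possible. We reduce all linear inequalities among these seven values to plane geometry, and we show that from four variables on, no finite list of valid inequalities implies all the others. We also determine which graphs can separate, in the limit, fully informative pairs from uninformative ones. For $n$ variables we give a family of spectral inequalities that is sharp up to a constant factor.

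## 1. Introduction

Let $N$ and $T$ be disjoint nonempty finite sets, with $n=|N|$. Let $Y_j$, $j\in N\cup T$, be scalar random variables that are jointly Gaussian, with positive-definite covariance matrix $C$. Up to constants, the entropy of a set $S$ of these variables is $H(S):=\operatorname{ldet}C[S,S]$, and the entropy of $T$ conditioned on $S$ is $H_S(T):=H(S\cup T)-H(S)$. The points of $N$ can be observed, and those of $T$ are targets. We define the *gain function* by
$$G(S):=H(T)-H_S(T)=\operatorname{ldet}A[S,S]-\operatorname{ldet}B[S,S],\qquad S\subseteq N,\tag{1}$$
where $A:=C[N,N]$, and $B$ is the covariance matrix of $Y_N$ conditioned on $Y_T$. Every pair $A\succeq B\succ0$ arises in this way. The maximum-entropy remote-sampling problem of Anstreicher, Fampa, Lee and Williams [1] is to maximize $G(S)$ subject to $|S|=s$. For recent work on its solution, see [13].

It is remarked in [1] that $H_S(T)$, unlike $H(S)$, need not be submodular, and that it need not be supermodular either. What evidently survives is *monotonicity*: $G(\emptyset)=0$, and $G$ is nondecreasing. Approximate forms of submodularity are known in regression, but their constants depend on the eigenvalues of the covariance matrix (see Das and Kempe [8]). We call an inequality
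$$\sum_{S\subseteq N}w_S\,G(S)\le0\tag{2}$$
*valid* if it holds for every $T$ and every $C$. Our question, which does not seem to have been raised before, is whether any valid inequality goes beyond monotonicity.

There are reasons to expect that none does. For discrete variables, secret-sharing schemes realize every monotone $0/1$ function as a mutual information (Ito et al. [11]), so no further linear inequality can hold. For Gaussian measurements that may be vector-valued, Cover and Van Campenhout [7] showed that the subsets can be ranked in any order consistent with inclusion. In Section 2, we reduce the question to a single target, and we confirm this expectation for $n\le3$.

In Section 3, we show that it fails for $n=4$. Writing $ij$ for $\{i,j\}$, we prove that
$$G(12)+G(23)+G(34)\le G(13)+G(14)+G(24)+\sqrt5\,G(1234),\tag{3}$$
whereas monotonicity gives only the constant $3$. Equivalently, if $A\succeq B\succ0$ and $r_S:=\det A[S,S]/\det B[S,S]$, then
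$$r_{12}\,r_{23}\,r_{34}\le r_{13}\,r_{14}\,r_{24}\,r_{1234}^{\sqrt5}.$$
The exponent is best possible. Inequality (3) belongs to a continuum of sharp inequalities, which no finite list of valid inequalities can imply. The same inequalities hold for the $R^2$ values of the subsets of four regressors.

The closest earlier work concerns the principal minors of a single matrix. Chan et al. [5] studied the cone of linear inequalities for $H$, and determined it through order three. Hall and Johnson [10] determined the bounded ratios of principal minors in order four, and sharp constants for such ratios appear in [3,15]. Boege and Bouthat [3] showed that the cone is not polyhedral in order four, using inequalities that also hold for discrete variables. For one target, (3) is an inequality for a matrix of order five. It is false for discrete variables, so it cannot be derived from the information inequalities that they satisfy. As a by-product, it answers a question in [5] in the negative.

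In Section 4, we show that the pairs of $N$ can be made, in the limit, fully informative on the edges of a graph and uninformative elsewhere exactly when the graph has no induced path on four vertices. In Section 5, we prove that for every symmetric matrix $W$ with zero diagonal,
$$\Bigl|\sum_{i\ne j}W_{ij}\,G(ij)\Bigr|\le K\,n\ln n\,\|W\|\,G(N),\tag{4}$$
where $K$ is an absolute constant. The order $n\ln n$ is best possible. For large $n$, (4) does not follow even from monotonicity and submodularity together.

*Notation.* We write $\operatorname{ldet}$ for $\ln\det$, $e$ for the all-ones vector, $\circ$ for the Hadamard product, and $\succeq$ for the semidefinite order. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\|X\|_r$ is the $\ell_r$ norm of the singular values of $X$. The imaginary unit is $\mathrm i$.

## 2. Reduction to one target

In this section, we replace gain functions by a simpler family that satisfies the same linear inequalities.

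Let $v_j$, $j\in N$, be linearly independent vectors in a Euclidean space, and let $y$ be a unit vector. Let $P_S$ be the orthogonal projection onto the span of $\{v_j:j\in S\}$. We call
$$q(S):=|P_Sy|^2$$
a *projection function*. It is the $R^2$ of the regression of $y$ on the vectors in $S$. If there is one target, scaled to have variance one, then $C$ is the Gram matrix of independent vectors $v_j$ and $y$, and
$$G(S)=-\ln(1-q(S)).\tag{5}$$

**Lemma 2.1.** *Every gain function is $G(N)$ times an average of projection functions having $q(N)=1$. Every projection function is a limit of positive multiples of gain functions with one target.*

**Proof.** If $A=B$, then $G=0$. Otherwise, write $A-B=\sum_kf_kf_k^{\mathsf T}$ with each $f_k\neq0$, and let $B_\tau:=B+\tau(A-B)$. Differentiating $\operatorname{ldet}B_\tau[S,S]$ gives
$$G(S)=\int_0^1\sum_k f_k[S]^{\mathsf T}B_\tau[S,S]^{-1}f_k[S]\,d\tau .$$
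Fix $\tau$ and $k$. Let $v_j$ be the columns of $B_\tau^{1/2}$, and let $z:=B_\tau^{-1/2}f_k$. The corresponding term is $|P_Sz|^2=|z|^2q(S)$, where $q$ is the projection function with $y=z/|z|$. Here $q(N)=1$, so taking $S=N$ shows that the weights $|z|^2$ have total mass $G(N)$.

Conversely, given $q$ and $0<\varepsilon<1$, use the target $\sqrt\varepsilon\,y+\sqrt{1-\varepsilon}\,y'$, where $y'$ is a unit vector orthogonal to $y$ and to every $v_j$. By (5), $G=-\ln(1-\varepsilon q)$, and $G/\varepsilon\to q$ as $\varepsilon\to0$. ∎

**Corollary 2.2.** *Inequality (2) is valid if and only if it holds for all instances with one target, and if and only if it holds for all projection functions. It suffices to check projection functions with $q(N)=1$.*

Since $q(S)$ is a rational function of the vectors $v_j,y\in\mathbb R^n$, it follows from Tarski's theorem [16] that validity is decidable for rational coefficients.

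Next we construct some extreme examples. A *threshold function* equals $1$ if $w(S):=\sum_{j\in S}w_j>\theta$ and $0$ otherwise, where $w\ge0$ and $\theta\ge0$. The following construction uses the classical Cauchy matrix.

**Lemma 2.3.** *Every threshold function is a limit of projection functions.*

**Proof.** By increasing $\theta$ slightly and then perturbing $w$, we may assume that $\theta>0$, that the $w_j$ are positive and distinct, and that no $w(S)$ equals $\theta$. For $L>0$, let $z_j:=\exp(-Lw_j/2)$ and $A_{ij}:=1/(1-z_iz_j)$. This is the Gram matrix of the independent sequences $(z_j^k)_{k\ge0}$, so $A\succ0$. Let $B:=A-ee^{\mathsf T}$. Then $B_{ij}=z_iA_{ij}z_j$, so $B\succ0$ and
$$1+e^{\mathsf T}B[S,S]^{-1}e=\frac{\det A[S,S]}{\det B[S,S]}=\exp(Lw(S)).$$
The pair $(B+\exp(-L\theta)ee^{\mathsf T},\,B)$ is an instance with one target. Its gain function satisfies
$$\exp G(S)=1+\exp(-L\theta)\bigl(\exp(Lw(S))-1\bigr).$$
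By (5), $1-\exp(-G)$ is a projection function. It tends to the threshold function as $L\to\infty$. ∎

**Theorem 2.4.** *For $n\le3$, every valid inequality follows from monotonicity.*

**Proof.** A nondecreasing function $f$ with $f(\emptyset)=0$ is a nonnegative combination of the indicator functions of the families $\{S:f(S)>\tau\}$, $\tau\ge0$. On at most three points, each of these is a threshold function: up to permutation, the weights $(1,0,0)$, $(1,1,0)$, $(1,1,1)$ and $(2,1,1)$ suffice. By Corollary 2.2 and Lemma 2.3, $f$ satisfies every valid inequality. ∎

## 3. Four observing points

In this section, we take $N=\{1,2,3,4\}$ unless stated otherwise. We first reduce the inequalities among pairs to plane geometry, and then we compute sharp constants.

By a *quadrangle* we mean any four distinct points $p_1,\dots,p_4$ of the plane. We let $c_{ij}$ be the squared cosine of the angle between $p_i-p_j$ and the horizontal axis.

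Call a projection function *generic* if, for $ij=12,23,34$, the vector $P_{ij}y$ has nonzero coefficients on both $v_i$ and $v_j$. This excludes only finitely many hyperplanes of vectors $y$, so every projection function is a limit of generic ones.

**Lemma 3.1.** *For every generic projection function $q$, there is a quadrangle with $c_{ij}\le q(ij)$ for all pairs, and with equality for $12$, $23$ and $34$.*

**Proof.** Multiplying the $v_j$ by nonzero scalars does not change $q$. Rescaling $v_2,v_3,v_4$ in turn, we can make $P_{ij}y$ parallel to $v_i-v_j$ for $ij=12,23,34$. Let $x_j:=\langle v_j,y\rangle$. Then
$$\frac{(x_i-x_j)^2}{|v_i-v_j|^2}\le q(ij)$$
for all pairs, with equality for these three. Put $u_j:=v_j-x_jy$, and define
$$p_j:=(x_j,\ell_j),\qquad \ell_1:=0,\quad \ell_{j+1}:=\ell_j+|u_{j+1}-u_j|.\tag{6}$$
By the triangle inequality, $|p_i-p_j|\ge|v_i-v_j|>0$, with equality in the first inequality for consecutive indices. Since $c_{ij}=(x_i-x_j)^2/|p_i-p_j|^2$, the result follows. ∎

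A *cograph* is a graph with no induced path on four vertices. Every cograph with at least two vertices is the disjoint union or the join of two smaller cographs [6].

**Theorem 3.2.** *The inequality $\sum_{i<j}w_{ij}G(ij)\le\kappa\,G(1234)$ is valid if and only if $\sum_{i<j}w_{ij}c_{ij}\le\kappa$ for every quadrangle.*

**Proof.** Suppose that the inequality is valid. Given a quadrangle that is not collinear, define vectors in $\mathbb R\times\mathbb R^2\times\mathbb R^4$ by
$$v_j:=(1,\ \varepsilon p_j,\ \varepsilon^2e_j),\qquad y:=(0,\ (1,0),\ 0),\tag{7}$$
where $e_j$ is the $j$th unit vector. As $\varepsilon\to0$, we have $v_i\to(1,0,0)$ and $(v_i-v_j)/\varepsilon\to(0,p_i-p_j,0)$. Hence $q(ij)\to c_{ij}$ and $q(N)\to1$. Corollary 2.2 gives $\sum w_{ij}c_{ij}\le\kappa$. The collinear case follows by continuity.

For the converse, it suffices to show that $\sum w_{ij}q(ij)\le\kappa$ for every generic $q$. Let $E:=\{ij:w_{ij}>0\}$. If $E$ is a path on four vertices, relabel it as $12,23,34$ and apply Lemma 3.1.

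Otherwise $(N,E)$ is a cograph. Any cograph can be drawn with its edges arbitrarily close to horizontal and its nonedges arbitrarily close to vertical. Indeed, by induction we draw its two parts and shrink both drawings. We then place them side by side for a join, or one above the other for a union. Therefore $\kappa\ge\sum_{ij\in E}w_{ij}\ge\sum w_{ij}q(ij)$. ∎

The six directions of a quadrangle satisfy one relation, given by Desargues' involution theorem. It appears as (8) in the next proof.

**Lemma 3.3.** *For $0\le\mu\le3/2$, every quadrangle satisfies*
$$\Phi:=c_{12}+c_{34}-c_{13}-c_{24}+\mu(c_{23}-c_{14})\le\sqrt{4+\mu^2}.$$

**Proof.** By continuity we may take $\mu>0$. Regard the points as complex numbers, and pair the opposite sides:
$$(a_1,b_1):=(p_1-p_2,\ p_3-p_4),\quad (a_2,b_2):=(p_1-p_3,\ p_4-p_2),\quad (a_3,b_3):=(p_2-p_3,\ p_1-p_4).$$
Expanding shows that $\sum_ka_kb_k=0$ and $\sum_k\operatorname{Re}(a_k\bar b_k)=0$. Let
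$$\beta_k:=\arg a_k+\arg b_k,\qquad\gamma_k:=\arg a_k-\arg b_k,\qquad h_k:=\cos\gamma_k.$$
Then $\sum_k|a_kb_k|\,(\cos\beta_k,\sin\beta_k,h_k)=0$. These three vectors therefore have determinant zero:
$$h_1\sin(\beta_3-\beta_2)+h_2\sin(\beta_1-\beta_3)+h_3\sin(\beta_2-\beta_1)=0.\tag{8}$$
The formulas for the sum and difference of two squared cosines give
$$\Phi=h_1\cos\beta_1-h_2\cos\beta_2-\mu\sin\beta_3\sin\gamma_3.\tag{9}$$

Write
$$\beta_1-\beta_3=\omega+\nu,\quad\beta_2-\beta_3=\omega-\nu,\quad h_1=\xi+\eta,\quad h_2=\xi-\eta,$$
so that $|\xi|+|\eta|\le1$. Let $\zeta:=\eta\cos\nu+\mathrm i\,\xi\sin\nu$. Then (8) and (9) become
$$\operatorname{Im}(e^{-\mathrm i\omega}\zeta)=h_3\sin\nu\cos\nu,\qquad 
\Phi=\operatorname{Re}\bigl[e^{\mathrm i\beta_3}(2e^{\mathrm i\omega}\zeta+\mathrm i\mu\sin\gamma_3)\bigr].\tag{10}$$
Let $\sigma:=|\zeta|$. If $\sigma\le1/2$, then $\Phi\le1+\mu\le\sqrt{4+\mu^2}$, because $\mu\le3/2$. So assume that $\sigma>1/2$, and put
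$$h:=|h_3|,\qquad d:=|\sin\nu\cos\nu|\le\tfrac12,\qquad \rho:=\frac{|\operatorname{Im}\zeta^2|}{\sigma^2}=\frac{2|\xi\eta|\,d}{\sigma^2}\le1.$$

The number $u:=e^{-\mathrm i\omega}\zeta$ has $|u|=\sigma$ and $|\operatorname{Im}u|=hd$, and $e^{\mathrm i\omega}\zeta=\zeta^2\bar u/\sigma^2$. Hence
$$|\operatorname{Im}(e^{\mathrm i\omega}\zeta)|\le hd\sqrt{1-\rho^2}+\rho\sqrt{\sigma^2-h^2d^2}.$$
We have $|\sin\gamma_3|=\sqrt{1-h^2}\le1$. Also $\sqrt{1-h^2}\sqrt{\sigma^2-h^2d^2}\le\sigma-h^2d$, since the right side is positive and its square exceeds that of the left side by $h^2(\sigma-d)^2$. Bounding the real part in (10) by the modulus, we obtain
$$\Phi^2\le4\sigma^2+\mu^2(1-h^2)+4\mu\bigl(hd\sqrt{1-\rho^2}+\rho\sigma-\rho dh^2\bigr).$$
The right side is a concave quadratic in $h$. Maximizing it over all real $h$ gives
$$\Phi^2\le\mu^2+4\Bigl[\sigma^2+\mu\rho\sigma+\frac{d^2(1-\rho^2)}{1+4\rho d/\mu}\Bigr].$$
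The bracket is nondecreasing in $\mu$. With $b:=8d/3$, it therefore suffices to prove that
$$R:=\sigma^2+\tfrac32\rho\sigma+\frac{d^2(1-\rho^2)}{1+b\rho}\le1.$$

By the Cauchy–Schwarz inequality,
$$(|\xi|+|\eta|)^2d^2\le\xi^2\cos^2\nu+\eta^2\sin^2\nu=\xi^2+\eta^2-\sigma^2.$$
Consequently
$$\sigma^2+2|\xi\eta|\le(|\xi|+|\eta|)^2(1-d^2)\le1-d^2.\tag{11}$$
If $d=0$, then $\rho=0$ and $R=\sigma^2\le1$. If $d>0$, then $2|\xi\eta|=\rho\sigma^2/d$, and (11) gives
$$1-R\ge\rho\Bigl[\frac{\sigma^2}{d}-\frac{3\sigma}2+d^2\,\frac{b+\rho}{1+b\rho}\Bigr]\ge\rho\Bigl[\frac1{4d}-\frac34+d^2\min\{1,b\}\Bigr].$$
For the second step, note that $\sigma^2/d-3\sigma/2$ increases for $\sigma\ge1/2$, and that $(b+\rho)/(1+b\rho)$ lies between $b$ and $1$.

The last bracket is clearly nonnegative for $d\le1/3$. For $1/3<d<3/8$, it is at least $-1/12+8/81>0$. For $d\ge3/8$, it equals $(1-2d)^2(1+d)/(4d)\ge0$. ∎

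**Theorem 3.4.** *For every $\mu\ge0$, the inequality*
$$G(12)+G(34)-G(13)-G(24)+\mu\bigl(G(23)-G(14)\bigr)\le\kappa(\mu)\,G(1234)\tag{12}$$
*is valid, where*
$$\kappa(\mu):=\begin{cases}\sqrt{4+\mu^2}&\text{if }\mu\le3/2,\\ 1+\mu&\text{if }\mu\ge3/2.\end{cases}$$
*For no $\mu$ can the constant be decreased, even with one target.*

**Proof.** For $\mu\le3/2$, validity follows from Theorem 3.2 and Lemma 3.3. For larger $\mu$, add $\mu-3/2$ times the inequality $G(23)-G(14)\le G(1234)$ to the case $\mu=3/2$.

For sharpness, rotate the square $(p_1,p_2,p_3,p_4)=(0,1,\mathrm i,1+\mathrm i)$ through an angle $\psi$. Then $\Phi=2\cos2\psi+\mu\sin2\psi$, whose maximum is $\sqrt{4+\mu^2}$. The threshold function with $w=(1,2,1,0)$ and $\theta=5/2$ gives the value $1+\mu$. Now apply Theorem 3.2, Lemma 2.3 and Corollary 2.2. ∎

Taking $\mu=1$ gives (3).

**Corollary 3.5.** *For every $n\ge4$, the cone of valid inequalities is not finitely generated.*

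**Proof.** An instance on four points extends to $n$ points by adding independent variables, and an instance on $n$ points restricts to any four. So the pairs $(\mu,\kappa)$, $\mu\ge0$, for which (12) is valid with constant $\kappa$ form the epigraph of $\kappa(\cdot)$. If the cone were finitely generated, this set would be a polyhedron. But $\kappa(\cdot)$ is strictly convex on $[0,3/2]$. ∎

The assumption of scalar observations is essential. Let $y,z_1,z_2,z_3$ be independent vectors. Assign $\{y\}$ to the target, and assign
$$\{z_1\},\qquad\{y+z_1,\ z_2\},\qquad\{y+z_2,\ z_3\},\qquad\{y+z_3\}$$
to the four points. With rank in place of $H$, the gain is $1$ on $12,23,34,1234$ and $0$ on $13,14,24$, which violates (3). Taking $y,z_1,z_2,z_3$ to be independent fair bits, added modulo two, gives the same violation for discrete variables.

Chan et al. [5, Remark 1] asked whether the rank function of every real subspace arrangement lies in the closed convex cone generated by scalar Gaussian entropy functions. For one target, (3) is a linear inequality in $H$, so this example shows that the answer is negative for five variables.

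The inequalities also apply after points have been fixed into $S$, as they are in branch-and-bound. For $F\subseteq N$, the function
$$S\mapsto G(F\cup S)-G(F),\qquad S\subseteq N\setminus F,\tag{13}$$
is the gain function of the covariance matrix conditioned on $Y_F$. Moreover, the two ends of the path may be sets.

**Corollary 3.6.** *Let $n\ge4$, and let $F,S_1,\dots,S_4$ be disjoint subsets of $N$, with $S_1,S_4$ nonempty and $|S_2|=|S_3|=1$. Then (12) holds with $G(F\cup S_i\cup S_j)$ in place of $G(ij)$, and $G(F\cup S_1\cup\dots\cup S_4)-G(F)$ in place of $G(1234)$.*

**Proof.** The coefficients on the left of (12) sum to zero, so by (13) we may take $F=\emptyset$. By Corollary 2.2, it suffices to consider a projection function. Replace the vectors of $S_1$ by one nonzero vector in their span, chosen so that together with the vector of $S_2$ it spans a plane containing $P_{S_1\cup S_2}y$. Do the same for $S_4$, using $S_3$. This preserves the terms for $12$, $23$ and $34$, and it increases none of the other values. Now apply (12) to the four resulting vectors. ∎

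For one target, the term $G(1234)$ can be traded for an absolute constant.

**Theorem 3.7.** *If $|T|=1$, then*
$$\min\{G(12),G(23),G(34)\}\le\max\{G(13),G(14),G(24)\}+4\ln(1+\sqrt2),$$
*and the constant is best possible.*

**Proof.** Write the minimum as $\ln(1+\alpha^2)$ and the maximum as $\ln(1+\beta^2)$, with $\alpha,\beta\ge0$. We may assume that the function $q$ in (5) is generic, and that $\alpha>\beta$. Take the quadrangle (6), and let $\Delta_k:=x_{k+1}-x_k$. Since $\exp G-1=q/(1-q)$, Lemma 3.1 gives
$$|\Delta_k|\ge\alpha(\ell_{k+1}-\ell_k)>0,\qquad |x_j-x_i|\le\beta(\ell_j-\ell_i)\quad\text{for }ij=13,24,14.$$
Thus each of the sums $\Delta_1+\Delta_2$, $\Delta_2+\Delta_3$ and $\Delta_1+\Delta_2+\Delta_3$ has absolute value at most $\beta/\alpha$ times the sum of the absolute values of its terms.

Let $\lambda:=(\alpha-\beta)/(\alpha+\beta)$. The first two sums show that $\Delta_1$ and $\Delta_3$ have sign opposite to $\Delta_2$, and that $|\Delta_1|,|\Delta_3|\ge\lambda|\Delta_2|$. The third then gives $|\Delta_2|\ge\lambda(|\Delta_1|+|\Delta_3|)$. Hence $2\lambda^2\le1$, that is, $\alpha\le(1+\sqrt2)^2\beta$. The inequality follows.

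For sharpness, take the square above with $\psi=\pi/8$, and stretch it horizontally by a factor $L$. Then $c_{ij}/(1-c_{ij})$ equals $L^2(1+\sqrt2)^2$ on $12,23,34$, and $L^2(1+\sqrt2)^{-2}$ on the other pairs. The five vectors in (7) are independent, so (5) applies to them. Let $\varepsilon\to0$, and then $L\to\infty$. ∎

## 4. Graphs of informative pairs

In this section, $n$ is arbitrary. We determine which all-or-nothing patterns the pairs can exhibit.

**Theorem 4.1.** *For a graph $(N,E)$ with $E\neq\emptyset$, the following are equivalent.*

1. *There is a sequence of instances along which $G(ij)/G(N)$ tends to $1$ for $ij\in E$, and to $0$ for $ij\notin E$.*
2. *The graph is a cograph.*
3. *There is a sequence of instances with one target along which $G(S)/G(N)$ tends to $1$ if $S$ contains an edge, and to $0$ otherwise.*

**Proof.** Clearly 3 implies 1. If 1 holds and there is an induced path on four vertices, then (3) and monotonicity give $3\le\sqrt5$. So 1 implies 2.

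Assume 2. There is a rooted binary tree with leaf set $N$, whose internal nodes are labeled "join" or "union", such that $ij\in E$ exactly when the lowest common ancestor of $i$ and $j$ is a join. Let $\delta(a)$ be the depth of the internal node $a$, with the root at depth one, so that $\delta(a)\le n-1$.

Take orthonormal vectors $y$, $u_0$, $e_j$ for $j\in N$, and $u_a$ for each union node $a$. For each join node $a$, set $u_a:=y$. Define the linearly independent vectors
$$v_j:=u_0+\sum_a\varepsilon^{\delta(a)}u_a+\varepsilon^ne_j,$$
where the sum is over the nodes that have $j$ in their left subtree. As $\varepsilon\to0$, we have $v_j\to u_0$. If $a$ is the lowest common ancestor of $i$ and $j$, then
$$\varepsilon^{-\delta(a)}(v_i-v_j)\to\pm u_a.\tag{14}$$

If $S$ contains an edge, then (14) gives $q(S)\to1$. Suppose that $S$ is nonempty and contains no edge. Its pairs have exactly $|S|-1$ distinct lowest common ancestors, and all of them are union nodes. By (14), the span of $\{v_j:j\in S\}$ contains $|S|$ vectors that converge to an orthonormal family orthogonal to $y$. For small $\varepsilon$ they form a basis of that span, so $q(S)\to0$. Lemma 2.1 now gives 3. ∎

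The path on four vertices is also a classical obstruction in secret sharing, when no share may be larger than the secret (Benaloh and Leichter [2]). Under that restriction, the only connected graphs that can be realized are the complete multipartite ones (Brickell and Davenport [4]). The class in Theorem 4.1 is strictly larger. For example, it contains a triangle with a pendant edge.

## 5. A spectral inequality

In this section, we prove (4). The proof rests on the following theorem of Randrianantoanina on martingale transforms.

**Lemma 5.1** (see [14, Section 4]). *There is an absolute constant $K_0\ge1$ with the following property. Let $Z_0,\dots,Z_m$ be a bounded martingale of random complex square matrices, with $D_0:=Z_0$ and $D_k:=Z_k-Z_{k-1}$. Then for $2\le r<\infty$ and all signs $\epsilon_k$,*
$$\Bigl(\mathbb E\Bigl\|\sum_k\epsilon_kD_k\Bigr\|_r^r\Bigr)^{1/r}\le K_0\,r\,\bigl(\mathbb E\|Z_m\|_r^r\bigr)^{1/r}.$$

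By averaging two choices of signs, the same bound holds for coefficients $\epsilon_k\in\{0,1\}$. The next lemma is a matrix version of the known martingale bound for second-order Riesz transforms (see [9]). We include the argument.

**Lemma 5.2.** *Let $p_1,\dots,p_m$ be points of a Euclidean space, and let $y$ be a unit vector. Let $M_{jl}:=\langle y,p_j-p_l\rangle^2/|p_j-p_l|^2$, with $M_{jl}:=0$ if $p_j=p_l$. Then $\|M\circ X\|_r\le K_0r\|X\|_r$ for every $m\times m$ matrix $X$ and $2\le r<\infty$.*

**Proof.** Fix $\delta>0$ and a positive integer $L$. Let $g_1,\dots,g_{2L}$ be independent centered Gaussian vectors, where $g_k$ has covariance $\delta yy^{\mathsf T}$ for odd $k$ and $\delta(I-yy^{\mathsf T})$ for even $k$. Let $U$ be the diagonal unitary matrix with $U_{jj}:=\exp(\mathrm i\langle\sum_kg_k,p_j\rangle)$. Define
$$Z_k:=\mathbb E[UXU^*\mid g_1,\dots,g_k],\qquad Z':=\sum_{k\text{ odd}}(Z_k-Z_{k-1}).$$
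By convexity and unitary invariance of the norm, and by Lemma 5.1,
$$\|\mathbb E[U^*Z'U]\|_r\le\mathbb E\|Z'\|_r\le K_0r\|X\|_r.\tag{15}$$

Fix $j,l$, and put
$$z:=p_j-p_l,\qquad a:=\exp(-\delta\langle y,z\rangle^2),\qquad b:=\exp\bigl(-\delta(|z|^2-\langle y,z\rangle^2)\bigr).$$
The $(j,l)$ entry of $\mathbb E[U^*Z_kU]$ is $X_{jl}\prod_{k'>k}|\mathbb E\exp(\mathrm i\langle g_{k'},z\rangle)|^2$. The factors equal $a$ for odd $k'$ and $b$ for even $k'$. So the $(j,l)$ entry of $\mathbb E[U^*Z'U]$ is
$$X_{jl}\,b(1-a)\sum_{k=0}^{L-1}(ab)^k.$$
This vanishes if $z=0$. Otherwise it tends to $X_{jl}\,b(1-a)/(1-ab)$ as $L\to\infty$, and then to $X_{jl}M_{jl}$ as $\delta\to0$. The result follows from (15). ∎

**Theorem 5.3.** *There is an absolute constant $K$ such that, for every gain function on $n\ge2$ points and every symmetric $W$ with zero diagonal, the matrix with entries $W_{ij}G(ij)$ has spectral norm at most $K\ln n\,\|W\|\,G(N)$. In particular, (4) is valid. The factor $n\ln n$ in (4) cannot be replaced by $o(n\ln n)$, even with one target.*

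**Proof.** By Lemma 2.1 and convexity of the norm, it suffices to treat a projection function with $q(N)=1$. Scale the $v_j$ to unit length. Then $v_i-v_j$ and $v_i+v_j$ are orthogonal, so for $i\ne j$,
$$q(ij)=\frac{\langle y,v_i-v_j\rangle^2}{|v_i-v_j|^2}+\frac{\langle y,v_i+v_j\rangle^2}{|v_i+v_j|^2}.$$
The two terms are entries of two $n\times n$ blocks of the matrix $M$ of Lemma 5.2, for the $2n$ points $\pm v_j$. Apply that lemma twice, with $X$ equal to $W$ on one of these blocks and zero elsewhere. The matrix $(W_{ij}q(ij))$ then has spectral norm at most
$$2K_0r\|W\|_r\le2K_0r\,n^{1/r}\|W\|.$$
Taking $r=3\ln n$ proves the first claim. Evaluating the quadratic form at $e$ gives (4).

For sharpness, let $m:=\lfloor n/2\rfloor\ge2$. Take the threshold function $f$ with $w_i=i$ and $w_{m+j}=m-j$ for $1\le i,j\le m$, with $\theta=m$, and with weight zero on any remaining point. Then $f(N)=1$, and $f(\{i,m+j\})=1$ exactly when $i>j$. Let $W_{i,m+j}=W_{m+j,i}:=1/(i-j)$ for $i\ne j$, with all other entries zero. Hilbert's inequality (see [12]) states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has spectral norm at most $\pi$, so $\|W\|\le\pi$. On the other hand, the sum in (4), evaluated at $f$, is
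$$2\sum_{1\le j<i\le m}\frac1{i-j}\ge2m(\ln m-1).$$
By Lemmas 2.3 and 2.1, $f$ is a limit of multiples of gain functions with one target. ∎

As the last topic, we obtain an explicit inequality among the objective values of all feasible solutions of the remote-sampling problem.

**Corollary 5.4.** *Let $W$ be a symmetric Hadamard matrix of order $n$, and let $\chi(S):=\prod_{i<j,\ i,j\in S}W_{ij}$. For $2\le s\le n/2$, every gain function satisfies*
$$\Bigl|\binom ns^{-1}\sum_{|S|=s}\chi(S)\,G(S)\Bigr|\le K'\,\frac{\ln n}{\sqrt n}\,G(N),$$
*where $K'$ is an absolute constant.*

**Proof.** Generate a uniformly random $S$ by choosing a set $F$ of $s-2$ points, and then an ordered pair of distinct points $i,j$ among the other $m=n-s+2$. For fixed $F$, we have $\chi(F\cup ij)=\chi(F)\epsilon_i\epsilon_jW_{ij}$, where $\epsilon_i:=\prod_{k\in F}W_{ik}$. The matrix with these off-diagonal entries and zero diagonal has norm at most $\sqrt n+1$.

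Split $G(F\cup ij)$ into the constant $G(F)$ and the gain function (13), and apply (4) to the latter. The average over $i,j$ has absolute value at most
$$\frac{\sqrt n+1}{m-1}\Bigl(G(F)+K\ln n\,\bigl(G(N)-G(F)\bigr)\Bigr).$$
Since $m-1>n/2$, the result follows on averaging over $F$. ∎

A nondecreasing function $f$ can take arbitrary values in $[0,f(N)]$ on the sets of size $s$, so for such functions this average can reach $f(N)/2$ in absolute value. Nor does submodularity imply the bound. Let $f$ equal $0$ on the empty set, $2$ on single points, $(7+W_{ij})/2$ on pairs, and $4$ on all larger sets. Then $f$ is nondecreasing and submodular, but for $s=2$ its average tends to $f(N)/8$ as $n\to\infty$.

We have not obtained an explicit list of all valid inequalities. Already for $n=4$, Theorem 3.2 does not cover those that involve single points or triples, although Corollary 2.2 makes each one with rational coefficients decidable.
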